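\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\hypersetup{hidelinks}

\def\x{{\mathbf x}}
\def\h{{\mathbf h}}
\def\w{{\mathbf w}}
\def\g{{\mathbf g}}
\def\z{{\mathbf z}}
\def\W{{\mathbf W}}
\def\V{{\mathbf V}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\def\bc{{\mathbf c}}
\def\bv{{\mathbf v}}
\def\bo{{\mathbf o}}
\def\bxi{{\boldsymbol\xi}}
\def\bpi{{\boldsymbol\pi}}
\def\bbeta{{\boldsymbol\beta}}
\def\btheta{{\boldsymbol\theta}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\G{{\mathbb G}}
\def\cX{{\mathcal X}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bias-Only Training of Random ReLU Networks\\ Is a Universal Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
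Networks with frozen random weights can approximate any continuous function through their biases, but the known guarantees for training those biases describe a kernel method. We show that bias-only gradient descent can match every polynomial-time learning algorithm. Take a fully connected ReLU network with two hidden layers, polynomial width, and i.i.d.\ random weights. With high probability, for every efficient algorithm that outputs a one-hidden-layer network, there are data-independent initial biases from which gradient descent reproduces the output of the algorithm, on every dataset and at every input. Training uses the squared loss, a constant step size, and any batch schedule, and it tolerates inverse-polynomial errors. Two hidden layers are necessary. With more layers, bias-only training reproduces efficient learners with arbitrary hypotheses, and hence learns every class that is PAC learnable in polynomial time. The proof shows that the first-layer activation code sets the couplings among second-layer neurons, whose code flips then run a Boolean circuit over the course of training. The initial biases are designed, and the polynomial bounds are far from practical.
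\end{abstract}

\section{Introduction}
\label{sec:intro}
How much can a neural network learn without changing a single weight? The question arises in fine-tuning, where updating only the biases often works well~\cite{bitfit}, and in neuroscience, where biases model the inputs and thresholds that adapt a circuit while its synapses stay fixed. Williams et al.~\cite{williams} proved that random networks with tuned biases are universal approximators. That result does not say which functions gradient descent can find. Chaudhari and Moura~\cite{cm} analyzed the training dynamics for one hidden layer. They showed that training is a sequence of least-squares problems on \emph{activation codes}, the binary patterns of active neurons, and that in wide networks it approaches regression with a fixed neural tangent kernel (NTK)~\cite{jacot}. They left deeper networks open. Since kernel methods fail on many efficiently learnable problems~\cite{yehudai,daniely}, bias-only training might be inherently weaker than weight training.

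We show that, up to polynomial factors and with a suitable initialization, it is not. With a second hidden layer, a gradient step caused by one neuron moves the shared first-layer biases and thereby shifts the other neurons. These shifts depend on which first-layer neurons are active, so the initial biases can prescribe them. The sequence of least-squares problems then becomes a computation, in which each code flip is the firing of a logic gate.

\textbf{Contributions.} We prove that a single random network with two hidden layers simulates, by gradient descent on its biases, every learning algorithm of a given size that outputs a one-hidden-layer network (Theorem~\ref{thm:main}). The depth does not grow with the running time of the algorithm. The proof reduces training to a system with programmable couplings (Proposition~\ref{prop:reduced}). This system reads the data (Proposition~\ref{prop:read}), runs the algorithm (Proposition~\ref{prop:run}), and turns the result into the function computed by the network (Proposition~\ref{prop:write}). One hidden layer does not suffice (Proposition~\ref{prop:lower}). Finally, with $4L+2$ hidden layers the hypothesis may be any circuit of depth $L$, which covers all polynomial-time PAC learning (Theorem~\ref{thm:deep}).

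\textbf{Related work.} The closest results are those of Abbe and Sandon~\cite{abbesandon}, who showed that stochastic gradient descent (SGD) from a designed initialization can emulate any efficient learner, and of Abbe et al.~\cite{akmss}, who extended this to mini-batches and full batches. We borrow their plan of recording samples through gradient steps and then running the learner on the record. Their constructions choose the graph, the activation function, and the weights, they train weights, and they embed the learner's circuit in the forward pass. Here the network is a fully connected ReLU network whose weights are neither chosen nor trained, and the circuit is unrolled in training time. Gradient descent can also be made to compute by designing the data~\cite{crw}, whereas our data are arbitrary. Simulating circuits with symmetrically coupled threshold units is a classical idea~\cite{sima}.

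The expressivity of frozen random networks has been studied under bias tuning~\cite{williams}, normalization tuning~\cite{frankle,giannou}, and pruning~\cite{malach,pensia}. From this work we take the use of large biases to silence a neuron~\cite{williams} or to make it linear~\cite{giannou}. Known separations between gradient descent and fixed features train the hidden weights~\cite{daniely,damian,barzilai}, and Gaussian integration by parts is a standard tool for analyzing a single large step~\cite{damian}. To our knowledge, no earlier theorem shows that bias-only training of a random network can outperform kernel methods.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Bias-Only Training}
Let $\sigma(v)=\max(v,0)$, with $\sigma'(0)=0$. The network has hidden widths $m$ and $m'$:
\begin{equation}
\h(\x)=\frac{\W\x}{\sqrt d}+\bb,\qquad
\h'(\x)=\frac{\V\sigma(\h(\x))}{\sqrt m}+\bc,\qquad
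f(\x)=\frac{\ba^\top\sigma(\h'(\x))}{\sqrt{m'}}.
\label{eq:net}
\end{equation}
The entries of $\W$, whose $j$th row is $\w_j^\top$, and of $\V$ are i.i.d.\ $\mathcal N(0,1)$. Those of $\ba$ are i.i.d.\ uniform signs. This is the parameterization of~\cite{cm} with unit scales and one more layer, and deeper networks are defined in the same way. A neuron is \emph{active} if its preactivation is positive. The codes $\z(\x)$ and $\z'(\x)$ indicate the active neurons of the two layers.

Fix a size parameter $N\ge2$ with $d\le N$, and let $\G=\frac1N\mathbb Z$. Inputs lie in $\cX=(\G\cap[-1,1])^d$ and labels in $\G\cap[-1,1]$. A \emph{stream} is an arbitrary sequence $S_0,S_1,\ldots$ of batches, each with $p\le N$ examples. Training updates all biases and no weights:
\begin{equation}
(\bb,\bc)_{t+1}=(\bb,\bc)_t-\eta\,\nabla_{(\bb,\bc)}\,\frac1{2p}\sum_{(\x,y)\in S_t}\big(f_t(\x)-y\big)^2 .
\label{eq:gd}
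\end{equation}
This includes full-batch gradient descent, online SGD, and multi-pass mini-batch SGD.

\subsection{Learners}
The \emph{summary} of a batch lists its distinct inputs in sorted order, each with its multiplicity and the sum of its labels. The update \eqref{eq:gd} depends on the batch only through its summary. If the labels are $\pm1$, or if no input repeats, the summary is the batch itself up to order.

A \emph{learner of size $N$} is a Boolean circuit with at most $N$ gates of fan-in two, whose output bits are inputs, gates, or constants. For some fixed $n,p\le N$, it maps the summaries of $S_0,\ldots,S_{n-1}$ to the parameters of a hypothesis
\begin{equation}
F(\x)=\sum_{k=1}^{N}\sigma(\bv_k^\top\x+v_{k,0})-\sum_{k=N+1}^{2N}\sigma(\bv_k^\top\x+v_{k,0}),
\qquad v_{k,i}\in\G\cap[-N,N],
\label{eq:hyp}
\end{equation}
with all numbers written in binary. Consider any polynomial-time algorithm that maps these summaries to a one-hidden-layer ReLU network with polynomially bounded weights. After padding and rounding, it is a learner of polynomial size. A randomized algorithm becomes one once its random bits are drawn.

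\section{Bias-Only Training Is Universal}
\label{sec:main}

\begin{theorem}[Universality with two hidden layers]
\label{thm:main}
Let $\kappa$ be a sufficiently large absolute integer constant, and set
\[
Q=N^\kappa,\qquad m=Q^{300},\qquad m'=Q^{260},\qquad \eta=Q^{250}.
\]
With probability at least $1-2^{-Q}$ over the weights, the following holds. For every learner of size $N$ there are initial biases such that, on every stream with the learner's batch size,
\[
|f_t(\x)-F(\x)|\le 1/Q\qquad\text{for all }\x\in\cX\text{ and }Q\le t\le 2Q,
\]
where $F$ is the learner's output on that stream. This remains true if every bias is perturbed adversarially by at most $Q^{-100}$ at initialization and after each step.
\end{theorem}

The initial biases are given by the explicit randomized rule \eqref{eq:init} below, which takes polynomially many operations and does not involve the data. We have not optimized the exponents. Throughout, $v\pm\varepsilon$ denotes a number within $\varepsilon$ of $v$, constants in $O(\cdot)$ are absolute, and $Q$ exceeds any absolute constant we need. We set
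\[
B=Q^{14},\qquad \Gamma=\sqrt{m/m'}=Q^{20},\qquad R=\sqrt{mm'}/\eta=Q^{30},\qquad \nu=Q^{-60}.
\]
We write $u_k(\x)=h'_k(\x)/\sqrt m$, so that $f(\x)=\sum_k a_k\sigma(\Gamma u_k(\x))$.

\subsection{First Layer: The Code Sets the Couplings}
\label{sec:reduced}
We use $K\le 2Q^{28}$ neurons of the second layer. They are chosen by looking only at $\ba$, and are renumbered $1,\ldots,K$. The weights between first-layer neuron $j$ and the used neurons and inputs form the vector
\[
\g_j=(V_{1j},\ldots,V_{Kj},\w_j)\sim\mathcal N(\mathbf 0,\mathbf I_{K+d}).
\]
Let $q=q_1+q_2+q_3$ be a multilinear polynomial in $\g=(g_1,\ldots,g_K,\w)$, where $q_r$ is homogeneous of degree $r$. Let $\|q\|$ be the sum of the absolute values of its terms at $(Q,\ldots,Q)$. Given $q$ and offsets $\gamma_1,\ldots,\gamma_K$, draw i.i.d.\ uniform $U_j\in[0,1]$, let $\cA=\{j:U_j\le\frac12+q(\g_j)\}$, and initialize
\begin{equation}
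b_j=\begin{cases}B,&j\in\cA,\\-B,&j\notin\cA,\end{cases}
\qquad
\frac{c_k}{\sqrt m}=\begin{cases}\gamma_k-B\,\partial_kq_1,&k\le K,\\-Q^{40},&k>K.\end{cases}
\label{eq:init}
\end{equation}

The \emph{charge} of a used neuron is the normalized residual that it has accumulated while active:
\[
s_k(t)=\frac1{pR}\sum_{t'<t}\ \sum_{(\x,y)\in S_{t'}}\big(f_{t'}(\x)-y\big)\,z'_{t',k}(\x).
\]
At time $t$ and input $\x$, let $\bxi=(-a_1s_1,\ldots,-a_Ks_K,\x/\sqrt d)$. Finally, let $\Psi(v)=\E\,\sigma(v+Z)$ for $Z\sim\mathcal N(0,1)$, and define
\[
\psi_r(\rho)=\rho^{1-r}\,\Psi^{(r)}(B/\rho),\qquad 0\le r\le4 .
\]
At $\rho=0$ these functions extend continuously to $(\psi_0,\ldots,\psi_4)=(B,1,0,0,0)$.

\begin{proposition}[Reduced dynamics]
\label{prop:reduced}
Fix $q$ with $\|q\|\le\frac12$. With probability at least $1-e^{-Q^2/4}$, all entries of $\W$ and $\V$ are at most $Q$ in magnitude, and the following holds for every stream, all perturbations allowed in Theorem~\ref{thm:main}, and every $t\le2Q$. Suppose that at all earlier steps the set of active first-layer neurons was $\cA$ and no unused neuron was active, and that $|s_k(t)|\le2Q$ for all $k\le K$. Then at time $t$, for all $\x\in\cX$:
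\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $h_j=B+\g_j^\top\bxi\pm1$ for $j\in\cA$, $h_j<0$ for $j\notin\cA$, and $u_k\le-1$ for $k>K$;
\item for $k\le K$, with $\psi_r=\psi_r(\|\bxi\|_2)$,
\begin{equation}
\begin{split}
u_k={}&\gamma_k+\xi_k\Big(1+\tfrac12\psi_1+\sum_{r=1}^3q_r(\bxi)\psi_{r+1}\Big)\\
&+(\psi_0-B)\,\partial_kq_1+\psi_1\,\partial_kq_2(\bxi)+\psi_2\,\partial_kq_3(\bxi)\pm Q^{-94}.
\end{split}
\label{eq:reduced}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We compute the mean of
\[
\Phi_k(\bxi)=\frac1m\sum_{j\in\cA}g_{j,k}\,\sigma(B+\g_j^\top\bxi),
\]
show that it concentrates uniformly in $\bxi$, and relate it to the trajectory.

\emph{Mean.} Let $\phi$ be $\sigma$ convolved with a centered Gaussian of variance $\varepsilon$. Then $\E\,\phi^{(r)}(B+\g^\top\bxi)=\psi_r\big((\|\bxi\|_2^2+\varepsilon)^{1/2}\big)$. For a multilinear homogeneous polynomial $P$ of degree $r$, integrating by parts once in each variable of each monomial gives $\E[P(\g)\phi]=P(\bxi)\,\E\,\phi^{(r)}$, and likewise with $\phi'$ in place of $\phi$. One more integration by parts gives
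\[
\E[g_kP(\g)\phi]=\E[\partial_kP(\g)\phi]+\xi_k\,\E[P(\g)\phi'].
\]
Applying this to $P=\frac12,q_1,q_2,q_3$ and letting $\varepsilon\to0$ yields
\begin{equation}
\E\big[(\tfrac12+q(\g))\,g_k\,\sigma(B+\g^\top\bxi)\big]
=\xi_k\Big(\tfrac12\psi_1+\sum_{r=1}^3q_r(\bxi)\psi_{r+1}\Big)+\sum_{r=1}^3\psi_{r-1}\,\partial_kq_r(\bxi).
\label{eq:mean}
\end{equation}

\emph{Concentration.} Some weight exceeds $Q$ in magnitude with probability at most $Q^{O(1)}e^{-Q^2/2}$. Outside this event, we may multiply the $j$th summand of $\Phi_k$ by the indicator of $\|\g_j\|_\infty\le Q$. On this cube $|q|\le\frac12$, so $j\in\cA$ with conditional probability $\frac12+q(\g_j)$. For $\|\bxi\|_\infty\le2Q$, the Cauchy--Schwarz inequality shows that the mean of a truncated summand is within $Q^{O(1)}e^{-Q^2/4}$ of \eqref{eq:mean}.

The truncated summands are i.i.d., bounded by $Q^{32}$, and $Q^{31}$-Lipschitz in $\bxi$ for the sup norm. By Hoeffding's inequality, their average deviates from its mean by more than $Q^{-96}$ with probability at most $2\exp(-Q^{44}/2)$. A net of mesh $Q^{-130}$ has $\exp(O(Q^{28}\log Q))$ points. A union bound therefore shows that, with the stated probability, $\Phi_k(\bxi)$ is within $Q^{-95}$ of \eqref{eq:mean} for all $k\le K$ and all $\|\bxi\|_\infty\le2Q$.

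\emph{Trajectory.} The gradients are
\begin{equation}
\frac{\partial f}{\partial c_k}=\frac{a_kz'_k}{\sqrt{m'}},\qquad
\frac{\partial f}{\partial b_j}=\frac{z_j}{\sqrt{mm'}}\sum_ka_kz'_kV_{kj}.
\label{eq:grad}
\end{equation}
Since $\eta=\sqrt{mm'}/R$, the gradient steps before time $t$ add $\xi_k$ to $c_k/\sqrt m$ for $k\le K$, and add $\sum_{k\le K}V_{kj}\xi_k$ to $b_j$ for $j\in\cA$. They do not move the other biases. The perturbations add at most $3Q^{-99}$ to each bias, and hence at most $Q^{-97}$ to each $u_k$. Thus
\[
u_k=\gamma_k-B\,\partial_kq_1+\xi_k+\Phi_k(\bxi)\pm Q^{-97},
\]
which gives (ii). Part (i) follows as well, because $|\w_j^\top\x|/\sqrt d\le Q^2$ and the first layer contributes at most $Q^{33}$ to any $u_k$.
\end{proof}

Equation \eqref{eq:reduced} has two regimes. While $\|\bxi\|_2\ll B$, the first-layer code is fixed and only $q_2$ matters. It acts as a weak symmetric coupling among the used neurons. Once $\|\bxi\|_2\approx B$, many first-layer bits flip, and $q_1$ and $q_3$ take effect. We will compute in the first regime and write the answer by entering the second.

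\subsection{Reading a Batch from Threshold Counts}
\label{sec:read}
A neuron that is active on a halfspace accumulates the residuals of the examples in that halfspace. For an integer vector $\bpi$ and a half-integer $\tau\in\mathbb Z+\frac12$, the \emph{test} $(\bpi,\tau)$ returns the number of examples in the batch with $N\bpi^\top\x>\tau$, together with the sum of their labels.

\begin{proposition}[Fixed tests determine the batch]
\label{prop:read}
There is an explicit family of $N^{O(1)}$ tests, with $\|\bpi\|_1,|\tau|\le N^{O(1)}$, from whose answers the summary of any batch can be computed in time $N^{O(1)}$.
\end{proposition}

\begin{proof}
We use polynomial hashing. Take a prime $\ell\in(2N^3,4N^3]$, and for $0\le\alpha<\ell$ let $\bpi_\alpha=(\alpha^{i-1}\bmod\ell)_{i=1}^d$. Use the directions $\bpi_\alpha$ and $(2N+1)\bpi_\alpha+\mathbf e_i$, each with all half-integers $|\tau|\le N\|\bpi\|_1+1$. Subtracting the answers at consecutive thresholds gives the multiplicity and label sum of each value of the integer $N\bpi^\top\x$.

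For $\x\ne\x'$, the integer vector $N(\x-\x')$ is nonzero modulo $\ell$, so $\bpi_\alpha^\top\x=\bpi_\alpha^\top\x'$ for fewer than $d$ values of $\alpha$. Since $dp^2<\ell$, some $\bpi_\alpha$ separates all distinct inputs of the batch. We find one by maximizing the number of distinct values. As $|Nx_i|\le N$, the integer $(2N+1)N\bpi_\alpha^\top\x+Nx_i$ determines both $N\bpi_\alpha^\top\x$ and $x_i$. This recovers every coordinate of every input.
\end{proof}

Unlike the sample extraction of~\cite{akmss}, these tests are fixed in advance, so one gradient step can answer all of them.

\subsection{Second Layer: Code Flips Run a Circuit}
\label{sec:run}
Fix a learner. We now assign roles to the used neurons. A set $\cH$ of $2N$ \emph{hypothesis neurons} will compute the terms of \eqref{eq:hyp}, and their signs $a_k$ match those terms. All other used neurons have $a_k=1$. One is the \emph{reservoir}, which keeps the residual large and predictable. Its output will be close to
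\[
R_t=R(1-\lambda)^t,\qquad \lambda=\frac{3\Gamma}{2R}=\tfrac32Q^{-10}.
\]
The remaining neurons are \emph{timed}. Each has a time $t_k\in\{0,\ldots,T\}$, an intended \emph{bit}, and an affine \emph{drive} $D_k$. There are three kinds.

\begin{itemize}[leftmargin=*]
\item A \emph{gate} of time $t$ has a set $I_k$ of inputs of earlier times. Its bit is the NOR of their bits, and
\[
D_k=s_{C_{t-1}}-\tfrac12-\sum_{l\in I_k}s_l .
\]
Here the \emph{clock} $C_t$, for $0\le t<T$, is a gate of time $t$ without inputs, and $s_{C_{-1}}$ is the constant $1$. There are also $B^2$ \emph{triggers}, which are gates of time $T$ without inputs. Clocks and triggers have bit $1$. All other gates are \emph{logic gates}, and their inputs are comparators or logic gates.

\item There is a \emph{sensor} for each time $t<n$ and each test $(\bpi,\tau)$ of Proposition~\ref{prop:read}. Its bit at $\x$ is $1$ if $N\bpi^\top\x>\tau$, and
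\[
D_k=N\bpi^\top\x-\tau+8Q\,(s_{C_{t-1}}-1-s_{C_t}).
\]
We denote by $(p_k,Y_k)$ the answer of its test on $S_t$.

\item For each sensor $l$ of time $t$, each $p'\in\{1,\ldots,p\}$, and each $Y'\in\G\cap[-p,p]$, there is a \emph{comparator} of time $t+1$. Its bit is $1$ if $p_l>p'$, or if $p_l=p'$ and $Y_l\le Y'$. Its drive is
\[
D_k=s_l-\frac{p'R_t-Y'-1/(2N)}{pR}.
\]
\end{itemize}

The comparator bits determine every pair $(p_l,Y_l)$. The logic gates form a NOR circuit of size $N^{O(1)}$ that decodes these pairs, recovers the summaries by Proposition~\ref{prop:read}, runs the learner, and writes its output in unary. That is, for $k\in\cH$ and $0\le i\le d$ there are disjoint sets $O_{k,i}$ of $2N^2$ logic gates, with fixed coefficients $\omega_l=\pm1/N$, such that
\begin{equation}
v_{k,i}=\sum_{l\in O_{k,i}}\omega_l\cdot(\text{bit of }l).
\label{eq:unary}
\end{equation}
The logic gates receive times $n+1,\ldots,T-1$ in topological order.

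We choose $\kappa$ so that $Q$ bounds $4N^3$, $T+1$, the number of used neurons other than triggers, all values $N\|\bpi\|_1+|\tau|$, and the binary logarithm of the number of learners of size $N$. Each of these is at most a fixed polynomial in $N$ that does not depend on $Q$. In particular, $K\le Q+B^2\le2Q^{28}$.

Write the drives as $D_k=\delta_k+\bbeta_k^\top\x+\sum_lJ_{kl}s_l$, and note that $J_{kk}=0$. Let $\cM$ consist of the reservoir and all timed neurons except the triggers. With $\chi_0(\g)=-g_{C_0}$ and $\chi_i(\g)=\sqrt d\,w_i$, define
\begin{align*}
q_1(\g)&=-Q^{-3}\sum_{k\in\cM}g_k+\frac1{(\Psi(1)-1)\Gamma B}\sum_{k\in\cH}g_k,\\
q_2(\g)&=\nu\sum_{k\text{ timed}}g_k\Big(\sqrt d\,\bbeta_k^\top\w-\sum_lJ_{kl}g_l\Big),\\
q_3(\g)&=-\frac{B}{\Psi''(1)\Gamma}\sum_{k\in\cH}\sum_{i=0}^d\sum_{l\in O_{k,i}}\omega_l\,g_k\,g_l\,\chi_i(\g).
\end{align*}
These polynomials are multilinear. Since $\Psi(1)-1>0.08$ and $\Psi''(1)>0.24$, we have $\|q_1\|\le2/Q$, $\|q_2\|\le Q^{-27}$, and $\|q_3\|\le5Q^{-3/2}$. Hence $\|q\|\le3/Q$. The offsets are $\gamma_k=R/\Gamma$ for the reservoir, $\gamma_k=\nu\delta_k$ for timed neurons, and $\gamma_k=-1/\Gamma$ for $k\in\cH$. This completes the initialization \eqref{eq:init}.

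\begin{proposition}[Clocked computation]
\label{prop:run}
On the event of Proposition~\ref{prop:reduced}, for all $t\le T$ and $\x\in\cX$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the set of active first-layer neurons is $\cA$;
\item the active second-layer neurons are the reservoir and the timed neurons with $t_k=t$ and bit $1$;
\item $f_t(\x)=R_t\pm Q^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\hat R_t=R-\frac32\Gamma s_{\rm res}(t)$, where $s_{\rm res}$ is the charge of the reservoir. We prove (i) and (ii) by induction on $t$, together with
\begin{equation}
|\hat R_t-R_t|\le2\lambda t,\qquad f_t(\x)=\hat R_t\pm Q^{-8},
\label{eq:reservoir}
\end{equation}
which imply (iii). Assume these claims at all earlier times.

\emph{Charges.} Every earlier residual equals $R(1\pm2Q^{-9})$. A timed neuron has zero charge if $t\le t_k$, and its charge is constant after step $t_k$. That constant lies in $[0,2]$ for a sensor. For a gate or comparator, it is $0$ if the bit is $0$ and $1\pm2Q^{-9}$ if the bit is $1$. The hypothesis neurons and triggers have zero charge, and $0\le s_{\rm res}\le2Q$. Thus $\|\bxi\|_1\le5Q$.

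Proposition~\ref{prop:reduced}(i) now gives (i), since $|\g_j^\top\bxi|\le5Q^2$, and shows that unused neurons are inactive. By the Gaussian tail bound, $(\psi_0,\ldots,\psi_4)$ is within $e^{-Q}$ of $(B,1,0,0,0)$. So \eqref{eq:reduced} becomes
\begin{equation}
u_k=\gamma_k-\tfrac32s_k+\partial_kq_2(\bxi)\pm Q^{-93}.
\label{eq:linear}
\end{equation}
For $k\in\cH$ this equals $-1/\Gamma\pm Q^{-93}<0$. For a timed neuron it reads
\begin{equation}
u_k=-\tfrac32s_k+\nu(D_k+E_k)\pm Q^{-93},\qquad E_k=\sum_lJ_{lk}s_l,
\label{eq:timed}
\end{equation}
where $|D_k+E_k|\le Q^3$.

\emph{Echoes.} The term $E_k$ is the feedback forced by the symmetry of the couplings. If $J_{lk}\ne0$, then $t_l\ge t_k$, so $E_k=0$ whenever $t\le t_k$. Comparators and logic gates enter other drives only with negative coefficients, so they always have $E_k\le0$. A sensor enters only the drives of its comparators, so it has $E_k\le2Q$.

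\emph{Before its time.} Let $t<t_k$. The clock $C_{t_k-1}$ has no charge yet, so $D_k\le-\frac12$ for a gate and $D_k\le-7Q$ for a sensor. The sensor of a comparator has no charge yet, so $D_k\le-1/(2p)$. In each case $u_k<0$ by \eqref{eq:timed}.

\emph{At its time.} Let $t=t_k$, so that $s_k=E_k=0$. A gate has $D_k\ge\frac13$ if its bit is $1$, and $D_k\le-\frac13$ otherwise. A sensor has $D_k=N\bpi^\top\x-\tau\pm16Q^{-8}$, and $|N\bpi^\top\x-\tau|\ge\frac12$. For a comparator, (ii) and (iii) at time $t-1$ give $pR\,s_l=p_lR_{t-1}-Y_l\pm pQ^{-2}$. Therefore
\[
pR\,D_k=(p_l-p')R_{t-1}-(Y_l-Y')+\frac1{2N}\pm\frac1{4N}.
\]
Since $Y_l-Y'\in\G\cap[-2p,2p]$ and $R_{t-1}\ge R/2$, this is positive exactly when the bit is $1$, and $|D_k|\ge1/(4NpR)\ge Q^{-31}$. In all three cases $\nu|D_k|\ge Q^{-91}$ exceeds the error in \eqref{eq:timed}. The neuron is thus active exactly when its bit is $1$.

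\emph{After its time.} Let $t>t_k$. A gate or comparator with bit $1$ has $s_k\ge\frac12$, so $u_k<0$. One with bit $0$ has the same negative drive as at time $t_k$, and $E_k\le0$, so again $u_k<0$. A sensor has
\[
D_k+E_k\le Q+8Q(-1+4Q^{-9})+2Q\le-Q,
\]
and is inactive.

\emph{Reservoir.} We have $\hat R_0=R_0$. For $t\ge1$, the quantity $\hat R_{t-1}-\hat R_t$ is $\lambda$ times the mean residual at step $t-1$. Hence $\hat R_t=(1-\lambda)\hat R_{t-1}\pm2\lambda$, which gives the first bound in \eqref{eq:reservoir}. By \eqref{eq:linear}, the reservoir is active and contributes $\hat R_t\pm Q^{-73}$ to $f_t$. By \eqref{eq:timed}, the timed neurons together contribute at most $2\Gamma K\nu Q^3\le4Q^{-9}$. This gives the second bound and completes the induction.
\end{proof}

Each timed neuron thus fires during at most one step, and its charge stores the result. Before step $T$, no first-layer bit flips, and at most $2Q$ of the $Q^{260}$ second-layer bits flip per step at any input. A vanishing fraction of code flips is enough to run an arbitrary algorithm.

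\subsection{One Step Writes the Hypothesis}
\label{sec:write}
At time $T$ the learner's output is stored in the charges, but the network still computes a nearly constant function. The triggers now fire together and raise $\|\bxi\|_2$ to about $B$.

\begin{proposition}[Writing the hypothesis]
\label{prop:write}
On the event of Proposition~\ref{prop:reduced}, for $T<t\le2Q$ and all $\x\in\cX$,
\[
\Gamma u_k(\x)=\bv_k^\top\x+v_{k,0}\pm Q^{-2}\qquad(k\in\cH),
\]
and all other second-layer neurons are inactive.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:run}, the hypotheses of Proposition~\ref{prop:reduced} hold at time $T+1$. Each of the $B^2$ triggers now has charge $1\pm2Q^{-9}$, and the other coordinates of $\bxi$ have norm $O(Q)$. Hence $\|\bxi\|_2=B(1+O(Q^{-9}))$, and
\[
\psi_r=B^{1-r}\big(\Psi^{(r)}(1)+O(Q^{-9})\big).
\]

\emph{The circuit shuts down.} Let $k\le K$ with $k\notin\cH$. Every monomial of $q_3$ contains a hypothesis coordinate, and these coordinates of $\bxi$ vanish, so $\partial_kq_3(\bxi)=0$. Since $|q_r(\bxi)|\le2^r\|q\|\le1$ and $\Psi'(1)>\frac12$, the factor multiplying $\xi_k=-s_k$ in \eqref{eq:reduced} is at least $1$. Also $|\partial_kq_2(\bxi)|\le\nu Q^{29}$. A trigger therefore has $u_k\le-\frac12$. For $k\in\cM$, the bound $\psi_0-B\ge0.08B$ gives
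\[
u_k\le R/\Gamma+1-0.08\,BQ^{-3}=Q^{10}+1-0.08\,Q^{11}\le-1 .
\]
Unused neurons have $u_k\le-1$ by Proposition~\ref{prop:reduced}(i).

\emph{The hypothesis appears.} For $k\in\cH$ we have $\xi_k=0$ and $\partial_kq_2=0$, so \eqref{eq:reduced} gives
\[
\Gamma u_k=-1+\frac{\psi_0-B}{(\Psi(1)-1)B}+\frac{B\psi_2}{\Psi''(1)}\sum_{i=0}^d\sum_{l\in O_{k,i}}\omega_ls_l\,\chi_i(\bxi)\pm Q^{-74}.
\]
Both fractions equal $1+O(Q^{-9})$. Moreover, $\chi_0(\bxi)=s_{C_0}=1\pm2Q^{-9}$, $\chi_i(\bxi)=x_i$ for $i\ge1$, and each $s_l$ is within $2Q^{-9}$ of its bit. The sum has at most $Q$ terms, so \eqref{eq:unary} gives $\Gamma u_k=\bv_k^\top\x+v_{k,0}+O(Q^{-8})$.

\emph{The hypothesis persists.} While the conclusion of the proposition holds, every residual is at most $2Q$ in magnitude, and $\partial f/\partial(\Gamma u_k)$ is at most $1$ in magnitude for $k\in\cH$ and vanishes otherwise. By the chain rule, one gradient step then moves each $b_j$ by at most $2Q^3/R$ and each $c_k/\sqrt m$ by at most $2Q/R$. Including perturbations, every $u_k$ moves by at most $3Q^{-26}$. Over $2Q$ steps, $\Gamma u_k$ moves by at most $6Q^{-5}$, so the conclusion holds up to time $2Q$ by induction.
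\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-e^{-Q^2}$, the vector $\ba$ has at least $2Q^{28}$ entries of each sign, so the roles can be assigned. Condition on $\ba$ and apply Proposition~\ref{prop:reduced} to the polynomial $q$ of each of the at most $2^Q$ learners. The total failure probability, over the weights and the $U_j$, is at most $e^{-Q^2}+2^Qe^{-Q^2/4}\le2^{-Q}$. Since $T<Q$, Proposition~\ref{prop:write} gives $|f_t-F|\le2NQ^{-2}\le1/Q$ for $Q\le t\le2Q$.
\end{proof}

The directions $\bv_k$ are computed from the data, so the network learns features although no weight moves. The large value of $\eta$ mostly reflects the normalization. By \eqref{eq:grad}, $\eta\|\nabla_{(\bb,\bc)}f_t(\x)\|_2^2\le2Q^{-6}$ for every $t\le 2Q$ other than $T$, so only the writing step is large relative to the NTK.

The first-layer initialization is close to a fair coin. The sign of $b_j$ depends only on $U_j$ and the weights of neuron $j$, and it differs from the sign of $\frac12-U_j$ with probability $O(1/Q)$. Some dependence on $\W$ is unavoidable. Without it, on a stream whose inputs are all zero, the symmetry $\W\mapsto-\W$ gives $f_t(\cdot)$ and $f_t(-\,\cdot)$ the same law. Even the learner that always outputs $x_1$ could then be simulated with probability at most $\frac12$.

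\section{How Deep Is Deep Enough?}
\label{sec:depth}

\subsection{One Hidden Layer: Fixed Features}
Consider the $2^d$ parities $\prod_{i\in I}x_i$ on $\{\pm1\}^d$. Each is a piecewise linear function of $\sum_{i\in I}x_i$, and has the form \eqref{eq:hyp} with $O(d)$ terms and integer parameters of size $O(d)$. Gaussian elimination learns parities under every input distribution, although kernel methods and statistical query algorithms need exponential resources~\cite{daniely,kearns}. By Theorem~\ref{thm:main}, bias-only training with two hidden layers learns them in polynomial time. A standard dimension argument~\cite{daniely,kamath} shows that one hidden layer cannot, however its biases are initialized or trained.

\begin{proposition}[One hidden layer does not suffice]
\label{prop:lower}
Fix any weights with $|a_j|,|w_{j,i}|\le\Lambda$, where $\Lambda\ge1$, and let $f(\x;\bb)=m^{-1/2}\sum_ja_j\sigma(\w_j^\top\x/\sqrt d+b_j)$. Under the uniform distribution on $\{\pm1\}^d$, at most $26\Lambda^2\sqrt d\,m^{3/2}$ parities are within $L^2$ distance $\frac12$ of $f(\cdot\,;\bb)$ for some $\bb\in\R^m$.
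\end{proposition}

\begin{proof}
Clipping each $b_j$ to $[-\Lambda\sqrt d,\Lambda\sqrt d]$ changes $f$ by a constant. Rounding it to a grid of spacing at most $1/(4\Lambda\sqrt m)$ then changes $f$ by at most $\frac14$. Every $f(\cdot\,;\bb)$ is thus within $\frac14$ of one linear space, of dimension at most $1+m(8\Lambda^2\sqrt{dm}+2)\le11\Lambda^2\sqrt d\,m^{3/2}$. A parity within $\frac34$ of this space has a projection onto it of squared norm at least $\frac7{16}$. The parities are an orthonormal basis, so these squared norms sum to the dimension.
\end{proof}

With polynomially bounded weights, one hidden layer needs width $2^{\Omega(d)}$ merely to represent most parities. The depth in Theorem~\ref{thm:main} is therefore optimal.

\subsection{More Layers: Arbitrary Hypotheses}
An efficient learner need not output a shallow network. Let the inputs lie in $\{\pm1\}^d$. A \emph{general learner} of size $N$ and depth $L\ge1$ consists of two circuits with at most $N$ gates each. The first maps the summaries of $S_0,\ldots,S_{n-1}$ to a string $\btheta\in\{0,1\}^N$. The second has depth at most $L\le N$, uses AND, OR, and NOT gates, and computes the prediction $H(\btheta,\x)\in\{\pm1\}$.

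\begin{theorem}[Universality for all efficient learners]
\label{thm:deep}
Let $Q$ and $\eta$ be as in Theorem~\ref{thm:main}, with $\kappa$ sufficiently large. There are widths $Q^{O(1)}$ for which the random ReLU network with $4L+2$ hidden layers has the following property with probability at least $1-2^{-Q}$. For every general learner of size $N$ and depth $L$ there are initial biases such that, on every stream with the learner's batch size, gradient descent on all biases with step size $\eta$ satisfies
\[
|f_t(\x)-H(\btheta,\x)|\le1/Q\qquad\text{for all }\x\in\{\pm1\}^d\text{ and }Q\le t\le2Q,
\]
where $\btheta$ is the learner's output on that stream.
\end{theorem}

\begin{proof}
In the first two layers we use the construction of Section~\ref{sec:main}, with $2d+2N$ hypothesis neurons whose target affine functions are $\pm x_i$ and $\pm(2\theta_l-1)$. The proofs of Propositions~\ref{prop:reduced}, \ref{prop:run}, and~\ref{prop:write} apply unchanged to the auxiliary network $f^\circ=\sum_k\sigma(\Gamma u_k)$, in which every $a_k$ is $1$. After step $T$, the hypothesis neurons supply the bits of $(\btheta,\x)$ and their negations. We design the remaining layers to evaluate $H$ without disturbing these dynamics.

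\emph{Ideal layers.} Push all negations in $H$ to its inputs. This gives a layered circuit of depth $L$, made of AND, OR, and copy gates, that computes the indicators of $H=1$ and $H=-1$. Both outputs are $0$ when all input wires are $0$. Each of its layers can be written as two layers of NOR gates, and we represent a NOR gate by the neuron $\sigma(1-4\sum\text{inputs})$.

To each of the resulting $2L$ layers we add a \emph{bus} neuron. The first computes $\sigma\big(1+\sum_{k\le K,\,k\notin\cH}\sigma(\Gamma u_k)\big)$, and each later one copies its predecessor. The last layer has four neurons: the bus and the indicator of $H=1$, with output weight $1$, and a NOR gate without inputs and the indicator of $H=-1$, with output weight $-1$. Each ideal layer is a map $\bo\mapsto\sigma(\mathbf A\bo+\boldsymbol\mu)$, where $\mathbf A$ has at most $Q$ rows, at most $K$ columns, and entries in $\{0,1,-4\}$.

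\emph{Realization.} Let $\varepsilon=Q^{-400}$, $\Lambda=Q^{32}$, $M'=Q^{1000}$, and $M=\Lambda^2M'$. Each ideal layer is realized by a block of two random layers, of widths $M$ and $M'$, whose weights and biases we again call $\w_j,V_{kj},b_j,c_k$. Let $\bo$ collect the outputs of the used neurons of the preceding layer, divided by the square root of its width. The preactivations of the second layer of the block, divided by $\sqrt{M'}$, are
\[
P_k=\frac\Lambda M\sum_jV_{kj}\,\sigma(\w_j^\top\bo+b_j)+\frac{c_k}{\sqrt{M'}},
\]
where $\w_j$ is restricted to the used coordinates. The block passes on the values $\sigma(P_k)$. In the last block $f=\sum_ka_k\sigma(P_k)$, and there we use four neurons with the required signs.

Select neuron $j$ if an independent uniform variable is at most $\frac12+\Lambda^{-1}\sum_{k,l}A_{kl}V_{kj}w_{j,l}$. This threshold lies in $[0,1]$ when all weights are at most $Q$ in magnitude. Set $b_j=Q^{70}$ for selected neurons and $b_j=-Q^{70}$ otherwise, and let
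\[
\hat A_{kl}=\frac\Lambda M\sum_{j\text{ selected}}V_{kj}w_{j,l}.
\]
Truncating as in Proposition~\ref{prop:reduced}, this is an average of i.i.d.\ terms bounded by $\Lambda Q^2$, with mean $A_{kl}\pm Q^{O(1)}e^{-Q^2/4}$. By Hoeffding's inequality, with probability at least $1-e^{-Q^2/4}$ all weights of the block are at most $Q$ and $|\hat A_{kl}-A_{kl}|\le\varepsilon$ for all $k,l$. A union bound over learners, blocks, and the first two layers gives the stated probability.

On inputs with $\|\bo\|_\infty\le2R$, exactly the selected neurons are active. We can therefore choose the used biases $c_k$ so that $\mathbf P=\hat{\mathbf A}\bo+\boldsymbol\mu$ on these inputs. The unused neurons are silenced by $c_k=-Q^{110}\sqrt{M'}$.

\emph{Drift.} For a used neuron let $G_k=\partial f/\partial P_k$, where $P_k=\Gamma u_k$ in the second hidden layer. Suppose that at all steps before $t\le2Q$, the block inputs and residuals were at most $2R$ in magnitude, and all $|G_k|\le2$. Within a block, each such step moves $b_j$ by at most $4\eta R\Lambda Q^2/M$ and $c_k/\sqrt{M'}$ by at most $4\eta R/M'$. The total shift of $P_k$ is thus at most $Q^{285}/M'\le\varepsilon$. At time $t$, each block therefore has Jacobian $\hat{\mathbf A}$ and satisfies $\mathbf P=\mathbf A\bo+\boldsymbol\mu\pm Q^{59}\varepsilon$ entrywise, whenever $\|\bo\|_\infty\le2R$.

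\emph{Forward and backward passes.} Suppose also that at time $t$ each hypothesis neuron has $\sigma(\Gamma u_k)\in\{0\}\cup[\frac12,2]$, and that $\Sigma:=\sum_{k\notin\cH}\sigma(\Gamma u_k)\le R+1$. Layer by layer, a NOR neuron then has $P_k=1\pm Q^{59}\varepsilon$ if all its inputs vanish, and $P_k\le-\frac12$ otherwise. Errors accumulate only along the bus. Hence all block inputs are at most $2R$, and
\begin{equation}
f_t=\Sigma+o_+-o_-\pm Q^{61}\varepsilon,
\label{eq:deep}
\end{equation}
where $o_+,o_-\in\{0,1\}$ are the two outputs of the circuit.

In the last layer $|G_k|\le1$. If an earlier NOR neuron or a hypothesis neuron is active, then every neuron that it feeds through $\mathbf A$ is inactive. Backward induction over the layers gives $|G_k|\le2Q\varepsilon$ for these neurons. It gives $G_k=1\pm4LQ\varepsilon$ for the bus neurons and for the active neurons $k\notin\cH$ of the second hidden layer. Inactive neurons have $G_k=0$.

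\emph{Induction on time.} Let $t\le T$, and assume that each earlier update of the first two layers was within $Q^{-100}$ of the update for $f^\circ$. Then Proposition~\ref{prop:run} applies at time $t$. The hypothesis neurons are inactive, so $o_+=o_-=0$ and $\Sigma=f^\circ_t\le R+1$. Thus $f_t=f_t^\circ\pm Q^{61}\varepsilon$, and $G_k=z'_k\pm Q^{61}\varepsilon$ in the second hidden layer. The gradients in the first two layers are those of \eqref{eq:grad} with $G_k$ in place of $a_kz'_k$. The update at time $t$ therefore differs from that for $f^\circ$ by at most $Q^{151}\cdot Q^{61}\varepsilon\le Q^{-100}$ in each coordinate. The assumptions of the drift bound also hold at step $t$, which closes the induction.

At time $T+1$, the first two layers consequently satisfy the estimates in the proof of Proposition~\ref{prop:write}. While the conclusion of that proposition holds, $\Sigma=0$ and \eqref{eq:deep} gives $f_t=H(\btheta,\x)\pm Q^{61}\varepsilon$. The residuals are then at most $3$, and in the second hidden layer $|G_k|\le1$ for $k\in\cH$ and $G_k=0$ otherwise. These are the only facts used in the persistence step of Proposition~\ref{prop:write}, and they also maintain the drift bound. The conclusion thus holds up to time $2Q$.
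\end{proof}

Every polynomial-time learning algorithm on Boolean data, with polynomial-time evaluable hypotheses, is a general learner of polynomial size once its random bits are drawn. Taking $p=1$ and cycling through its sample, the sign of $f_t$ equals its hypothesis at every input. Bias-only SGD therefore attains the same error from the same sample, whether the problem is realizable, agnostic, or distribution-specific.

\section{Conclusion}
\label{sec:conclusion}
Freezing the weights of a ReLU network at random values costs at most a polynomial factor in learning power, provided the initial biases may be chosen. With one hidden layer, the biases cannot leave the neighborhood of a fixed feature space. With two, gradient descent can run any efficient learning algorithm through its code flips, and further layers are needed only to evaluate deeper hypotheses. A general superpolynomial lower bound for bias-only training of deep networks must therefore use more than the fact that the weights are frozen and random.

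These results concern what the dynamics can do in principle. They use designed initial biases and one large discrete step, they hold over a polynomial time window, and their widths are far too large for experiments. It remains open how much of this power survives under gradient flow, or when the biases are initialized independently of the weights.

\end{document}
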